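\documentclass[oneside,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.35in,right=1.35in,top=1in,bottom=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\wsup}{\Vert\omega\Vert_{\infty}}
\newcommand{\TV}[1]{\Vert #1\Vert_{\mathrm{TV}}}

\begin{document}

\title{A short proof of uniform consistency of proportion estimators for
composite hypotheses in location-shift families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

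\begin{abstract}
We revisit X.~Chen's estimators of the proportion of false null hypotheses in a
Type I location-shift family, for two null sets: (i) a bounded interval; (ii) a
half-line. Their variance bounds, uniform deviation bounds and uniform
consistency classes are derived from the variance of the empirical
characteristic function and Minkowski's inequality. The original proof rests on
grids, exponential inequalities and truncation for three empirical processes.
None of these is needed. The new proof places no bound on the size of the means
and uses only pairwise independence. Counterexamples show that the printed
statements need correction in two places, and the corrected statements are
proved.
\end{abstract}

\tableofcontents

\section{Introduction}

This article gives a simpler proof of the main results of \citet{Chen25}, which
are Theorems 3 and 5 there. They carry the Fourier method of \citet{Jin08},
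\citet{JinCai07} and \citet{Chen19} from a point null over to composite nulls.
The statistical motivation can be found in these works.

Let $z_1,\ldots,z_m$ be observations with location parameters
$\mu_1,\ldots,\mu_m$. The null set $\Theta_0$ is either the ``bounded null''
$(a,b)$ or the ``one-sided null'' $(-\infty,0)$. A translation reduces
$(-\infty,b)$ to the latter. The quantity to be estimated is
\[
\pi_{1,m}=m^{-1}\left\vert\{j:\mu_j\notin\Theta_0\}\right\vert .
\]
It may tend to $0$, so the error is measured relative to $\pi_{1,m}$.

\subsection{The strategy via one dominating integral}

Each estimator has a frequency cutoff $t$. Most of the work in \citet{Chen25}
goes into bounding its random error for all $t\in[0,\tau]$ at once. This is done
there by bounding the supremum, over frequencies, of three empirical processes.
One of them has the unbounded summands $z_j\cos(vz_j)$.

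Two observations remove this work. First, the kernel for the one-sided null is
defined as the integral of a derivative. The unbounded summands appear when that
derivative is expanded. If it is integrated instead, one obtains a sine
integral, and the estimator for the bounded null is seen to be a sum of two
one-sided estimators. Second, the error at every cutoff $t\le\tau$ is at most a
constant times the single random variable
\begin{equation}
J(\tau)=\int_0^{\tau}\frac{|\Delta(v)|}{r(v)}\,\frac{dv}{v},
\qquad\text{where}\quad
\Delta(v)=\frac1m\sum_{j=1}^m\left(e^{\iota vz_j}-\E e^{\iota vz_j}\right)
\label{defJ}
\end{equation}
and $r$ is the characteristic function of the noise. To bound $J(\tau)$ we only
need the identity $\E|\Delta(v)|^2=\{1-r^2(v)\}/m$ for each fixed $v$. The
factor $1-r^2(v)$ vanishes at $v=0$ and makes the integral converge.

\subsection{Main contributions and summary of results}

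\begin{itemize}
\item Theorem \ref{ThmMain} gives a maximal inequality and a bias bound for both
nulls. They hold for every $m$ and every vector of means.

\item Theorems \ref{ThmBounded} and \ref{ThmOneSided} and Corollary
\ref{CorGauss} deduce Theorems 3 and 5 of \citet{Chen25}, with the same or
smaller bounds and with fewer hypotheses.

\item Theorem \ref{ThmExt} does the same for the extension to functions of a
bounded null, which is Theorem 7 there.
\end{itemize}

We depart from the printed Theorems 3 and 5 in two places, and Appendix
\ref{AppCorrections} shows that both departures are forced. First, the supremum
over the means is taken outside the probability. This is what the original
argument controls. If the supremum is taken inside, with one noise sequence
shared by all vectors of means, the conclusions are false. Second, the class
displayed for the Gaussian family at the end of Theorem 3 of \citet{Chen25} does
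not satisfy a condition of the general class that it is meant to specialize, and
the estimator can be inconsistent on it. We prove the Gaussian statement with
that condition restored. We also show that a tapered estimator is uniformly
consistent on the class as printed.

The estimators are due to \citet{Chen25}, and our bias bound is in substance the
one used there. The other ingredients also have a history. The sine integral is
the deconvolution form of the inversion formula of \citet{GP51}; see
\citet{HL08} and \citet{DGJ11}. The endpoint correction is the point-null
estimator of \citet{Jin08} and \citet{Chen19}, and \citet{vEGS08} estimate an
atom in a similar way. Bounding a supremum by a weighted integral of $|\Delta|$
is the device by which \citet{Parzen62} proved uniform consistency of kernel
density estimators. Here it is applied to the supremum over cutoffs. For
dependent Gaussian observations, \citet{Chen14} already argues through second
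moments and Markov's inequality.

The closest recent work that we know is \citet{MMB26}. For i.i.d.\ data and a
fixed bandwidth, they bound the variances of deconvolution estimators of
distribution functions, interval probabilities and jumps through the $L^1$ norms
of the Fourier multipliers. They replace a half-line by a long interval, which
brings in a second tuning parameter and a tail term in the bias. The theorems
considered here require a bound that is simultaneous in the cutoff, for an
untruncated half-line. The integral (\ref{defJ}) provides both.

\subsection{Notations and conventions}

We write $\iota=\sqrt{-1}$, $\bz=(z_1,\ldots,z_m)$ and
$\bmu=(\mu_1,\ldots,\mu_m)$. Probability, expectation and variance under $\bmu$
are $\Pr_{\bmu}$, $\E$ and $\V$, and $\Vert Y\Vert_2=(\E|Y|^2)^{1/2}$. The total
variation of $f$ on all of $\R$ is $\TV{f}$, where a function on an interval is
first extended by zero. The constant $C$ may change from line to line. It
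depends only on the noise distribution, on $a$ and $b$, and on the functions
$\omega$ and $\phi$ introduced below.

\subsection{Organization of article}

Section \ref{SecPre} sets up the model and the estimators. Section \ref{SecMain}
states the main results, Section \ref{SecExt} states the extension, and Section
\ref{SecDisc} is a discussion. The main results are proved in Appendix
\ref{AppMain} and the extension in Appendix \ref{AppExt}. Appendix
\ref{AppCorrections} treats the two corrections and is not used in the proofs.

\section{Preliminaries}\label{SecPre}

\subsection{Type I location-shift family and uniform consistency}

Let $X$ be a random variable whose characteristic function
$r(v)=\E e^{\iota vX}$ is real and strictly positive. Then $X$ is symmetric and
$r$ is even. The laws of $\mu+X$ form a ``Type I location-shift family''.
Throughout, $z_j$ has the law of $\mu_j+X$, and the $z_j$ are pairwise
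independent.

Theorems 3 and 5 of \citet{Chen25} assume $\E X^2<\infty$. We mostly need only
\begin{equation}
\E|X|^{\alpha}<\infty\quad\text{for some }\alpha\in(0,1].\label{moment}
\end{equation}
Define
\[
g(t)=\int_{-1}^1\frac{ds}{r(ts)},\qquad
\Upsilon(\lambda,\tau)=\lambda\sup_{0\le t\le\tau}g(t),\qquad
A(\tau)=\int_0^{\tau}\frac{\sqrt{1-r^2(v)}}{r(v)}\,\frac{dv}{v}.
\]
Under (\ref{moment}), $A(\tau)$ is finite, because
$1-r^2(v)\le2\E(1-\cos vX)\le4v^{\alpha}\E|X|^{\alpha}$ for $v\ge0$. Let $u_m$
be the smallest non-zero distance between a $\mu_j$ and a finite endpoint of
$\Theta_0$, with $u_m=\infty$ if there is none.

\begin{definition}\label{DefUC}
Let $\Omega_m\subseteq\R^m$ be sets on which $\pi_{1,m}>0$. An estimator
$\hat\pi_m$ is ``uniformly consistent'' on $\Omega_m$ if
$\sup_{\bmu\in\Omega_m}\Pr_{\bmu}(|\hat\pi_m/\pi_{1,m}-1|>\eta)\to0$ for every
$\eta>0$.
\end{definition}

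\subsection{The two constructions and their common kernel}

Fix an even probability density $\omega$ of bounded variation on $[-1,1]$, and
put
\[
K_{1,0}(t,x;c)=\int_{-1}^1\frac{\omega(s)\cos\{ts(x-c)\}}{r(ts)}\,ds .
\]
``Construction I'' of \citet{Chen25}, for the bounded null, is
\begin{align*}
K(t,x)&=K_1(t,x)-\tfrac12\{K_{1,0}(t,x;a)+K_{1,0}(t,x;b)\},\\
K_1(t,x)&=\frac{t}{2\pi}\int_a^bdy\int_{-1}^1\frac{\cos\{ts(x-y)\}}{r(ts)}\,ds .
\end{align*}
``Construction II'', for the one-sided null, is
\begin{align*}
K(t,x)&=\tfrac12-\Re K_1^{\dagger}(t,x)-\tfrac12K_{1,0}(t,x;0),\\
K_1^{\dagger}(t,x)&=\frac1{2\pi}\int_0^1dy\int_{-1}^1\frac1{\iota y}\,
\frac{d}{ds}\frac{e^{\iota tysx}}{r(tys)}\,ds .
\end{align*}
The latter presumes $\E|X|<\infty$, which makes $r$ continuously differentiable.
In both cases the estimator, its mean and its error are
\[
\hat\varphi_m(t,\bz)=\frac1m\sum_{j=1}^m\{1-K(t,z_j)\},\qquad
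\varphi_m(t,\bmu)=\E\hat\varphi_m(t,\bz),\qquad
e_m(t)=\hat\varphi_m(t,\bz)-\varphi_m(t,\bmu).
\]
Both constructions can be written in terms of the kernel
\begin{equation}
L(t,x)=\frac12+\int_0^1\left\{\frac{\sin(tsx)}{\pi s}+\omega(s)\cos(tsx)\right\}
\frac{ds}{r(ts)} .\label{defL}
\end{equation}

\begin{lemma}\label{LemKernel}
For the one-sided null, $1-K(t,x)=L(t,x)$. For the bounded null,
$1-K(t,x)=L(t,x-b)+L(t,a-x)$.
\end{lemma}

When $\E|X|=\infty$, we take the first identity as the definition of
Construction II.

\section{Uniform consistency for Type I location-shift families}\label{SecMain}

The following theorem covers both nulls.

\begin{theorem}\label{ThmMain}
Assume (\ref{moment}). Let $k=1$ for the one-sided null and $k=2$ for the
bounded null. For all $m\ge1$, $\bmu\in\R^m$ and $\tau>0$,
\begin{align}
\Big\Vert\sup_{0\le t\le\tau}|e_m(t)|\Big\Vert_2
&\le k\left(\frac1\pi+\wsup\right)\frac{A(\tau)}{\sqrt m},\label{maximal}\\
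|\varphi_m(\tau,\bmu)-\pi_{1,m}|
&\le k\left(\frac2\pi+\frac{\TV{\omega}}2\right)\frac1{\tau u_m}.\label{bias}
\end{align}
Hence $\hat\varphi_m(\tau_m,\bz)$ is uniformly consistent on $\Omega_m$ whenever
\begin{equation}
\sup_{\bmu\in\Omega_m}\frac1{\pi_{1,m}}
\left\{\frac{A(\tau_m)}{\sqrt m}+\frac1{\tau_mu_m}\right\}\to0 .\label{class}
\end{equation}
\end{theorem}

To obtain the deviation bounds and classes of \citet{Chen25}, it remains to
compare $A$ with the quantities used there. Below, $\tau_m$ and $\gamma_m$ are
arbitrary positive sequences, $\lambda_m=\gamma_mm^{-1/2}$, and we refer to the
condition
\begin{equation}
\tau_m^{-1}\sup_{\bmu\in\Omega_m}\pi_{1,m}^{-1}(1+u_m^{-1})\to0 .\label{sep}
\end{equation}
Since $\pi_{1,m}\le1$, this condition forces $\tau_m\to\infty$.

\subsection{The case of a bounded null}

\begin{theorem}\label{ThmBounded}
Let $\Theta_0=(a,b)$ and assume (\ref{moment}). Then
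\begin{equation}
\V\{e_m(t)\}\le\frac{g^2(t)}m\left\{\frac{(b-a)t}{2\pi}+\wsup\right\}^2
\le\frac{2g^2(t)}m\left\{\wsup^2+\frac{(b-a)^2t^2}{\pi^2}\right\}.\label{varI}
\end{equation}
With $B_m=\{(b-a)\tau_m/(2\pi)+\wsup\}\Upsilon(\lambda_m,\tau_m)$,
\begin{equation}
\sup_{\bmu\in\R^m}\Pr\nolimits_{\bmu}
\Big(\sup_{0\le t\le\tau_m}|e_m(t)|>B_m\Big)\le C\gamma_m^{-2}.\label{deviation}
\end{equation}
Finally, $\hat\varphi_m(\tau_m,\bz)$ is uniformly consistent on $\Omega_m$ if
$\gamma_m\to\infty$, (\ref{sep}) holds and
\begin{equation}
\tau_m\Upsilon(\lambda_m,\tau_m)\sup_{\bmu\in\Omega_m}\pi_{1,m}^{-1}\to0 .
\label{classI}
\end{equation}
\end{theorem}

The last bound in (\ref{varI}) and the threshold $B_m$ are those of Theorem 3 of
\citet{Chen25}. The general class in that theorem imposes (\ref{sep}),
(\ref{classI}) and $\tau_m^2m^{2\vartheta}e^{-\gamma_m^2/2}\to0$ for some
$\vartheta>0$. These imply $\gamma_m\to\infty$, so that class is covered and the
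probability in (\ref{deviation}) is $o(1)$. Its remaining conditions, including
the bound on $m^{-1}\sum_j|\mu_j|$, can be dropped.

\subsection{The case of a one-sided null}

Let $\check r(t)=\sup_{|v|\le t}1/r(v)$ and
\[
\Upsilon_1(\lambda,\tau)=\frac\lambda\pi\sup_{0\le t\le\tau}
\int_0^1\frac{dy}{y}\int_0^1\left|\frac{d}{ds}\frac1{r(tys)}\right|ds .
\]

\begin{theorem}\label{ThmOneSided}
Let $\Theta_0=(-\infty,0)$. Assume that $X$ has a density and that
$\sigma^2=\E X^2<\infty$. Then
\begin{equation}
\V\{e_m(t)\}\le\frac{2\sigma^2t^2\check r^2(t)}{\pi^2m}
+\frac{\wsup^2g^2(t)}{2m},\label{varII}
\end{equation}
and (\ref{deviation}) holds with
$B_m=\frac12\wsup\Upsilon(\lambda_m,\tau_m)+\Upsilon_1(\lambda_m,\tau_m)$.
Finally, $\hat\varphi_m(\tau_m,\bz)$ is uniformly consistent on $\Omega_m$ if
$\gamma_m\to\infty$, (\ref{sep}) holds and
\begin{equation}
\{\Upsilon(\lambda_m,\tau_m)+\Upsilon_1(\lambda_m,\tau_m)\}
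\sup_{\bmu\in\Omega_m}\pi_{1,m}^{-1}\to0 .\label{classII}
\end{equation}
\end{theorem}

Theorem 5 of \citet{Chen25} assumes that the distribution function of $X$ is
differentiable, so $X$ has a density. Its variance bound has
$4(\sigma^2+m^{-1}\sum_j\mu_j^2)$ in place of $2\sigma^2$, and one more
non-negative term. Its deviation threshold is $B_m$ plus a non-negative term.
Its eight rows of conditions imply (\ref{sep}), (\ref{classII}) and
$\tau_m^2m^{\vartheta}e^{-\gamma_m^2/2}\to0$, and hence $\gamma_m\to\infty$.
Thus its three general conclusions follow from Theorem \ref{ThmOneSided}.

\subsection{Specialization to Gaussian family}

\begin{corollary}\label{CorGauss}
Let $X\sim\mathcal N(0,\sigma^2)$ and $\tau_m=\sqrt{2\gamma\ln m}$, where
$0<\gamma\le1/(2\sigma^2)$. For either null, all $m\ge2$ and all $\bmu\in\R^m$,
\[
\Vert\hat\varphi_m(\tau_m,\bz)-\pi_{1,m}\Vert_2\le C\tau_m^{-1}(1+u_m^{-1}).
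\]
So (\ref{sep}) alone gives uniform consistency.
\end{corollary}

This covers the Gaussian class in Theorem 5 of \citet{Chen25}, which includes
(\ref{sep}), and the one in Theorem 3 there once (\ref{sep}) is restored. The
endpoint $\gamma=1/(2\sigma^2)$ is excluded in both of those classes and is
allowed here.

\section{Extension for a bounded null}\label{SecExt}

Let $\phi$ be continuous and of bounded variation on $[a,b]$, and let
$\epsilon\in\{-1,0,1\}$. We estimate
\[
\theta_m=\frac1m\sum_{j:\,a<\mu_j<b}\phi(\mu_j)
+\frac{1+\epsilon}{2m}\sum_{j:\,\mu_j\in\{a,b\}}\phi(\mu_j)
\]
by $\hat\theta_m(t)=m^{-1}\sum_jK_{\phi}(t,z_j)$, where
\[
K_{\phi}(t,x)=\frac t{2\pi}\int_a^b\phi(y)\,dy\int_{-1}^1
\frac{\cos\{ts(x-y)\}}{r(ts)}\,ds
+\frac\epsilon2\sum_{c\in\{a,b\}}\phi(c)K_{1,0}(t,x;c).
\]
The two estimators in Theorem 7 of \citet{Chen25} have $\epsilon=-1$ and
$\epsilon=0$. For $\epsilon=0$ the endpoints have weight $1/2$, as in the proof
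of that theorem. The weight $1$ in its statement corresponds to $\epsilon=1$.

For $\mu\in[a,b]$, let $W_{\mu}(y)=\{\phi(y)-\phi(\mu)\}/(\mu-y)$ on
$[a,b]\setminus\{\mu\}$, and let $W_\mu=0$ elsewhere. Condition C3) of
\citet{Chen25} bounds the supremum and the variation of $W_\mu$ on each side of
$\mu$, uniformly in $\mu$. It therefore implies
\begin{equation}
\sup_{a\le\mu\le b}\TV{W_\mu}<\infty .\label{C3}
\end{equation}

\begin{theorem}\label{ThmExt}
Put $w(t)=\Vert\phi\Vert_\infty\{(b-a)t/(2\pi)+|\epsilon|\wsup\}$. Then
$\V\{\hat\theta_m(t)\}\le w^2(t)g^2(t)/m$. Under (\ref{moment}),
\begin{equation}
\Big\Vert\sup_{0\le t\le\tau}|\hat\theta_m(t)-\E\hat\theta_m(t)|\Big\Vert_2
\le Cw(\tau)g(\tau)/\sqrt m .\label{maxExt}
\end{equation}
Under (\ref{C3}), $|\E\hat\theta_m(t)-\theta_m|\le Ct^{-1}(1+u_m^{-1})$ for
$t>0$.
\end{theorem}

By Markov's inequality, the supremum in (\ref{maxExt}) with $\tau=\tau_m$
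exceeds $w(\tau_m)\Upsilon(\lambda_m,\tau_m)$ with probability at most
$C\gamma_m^{-2}$. Under (\ref{moment}) and (\ref{C3}), the consistency
assertions of Theorem \ref{ThmBounded} and Corollary \ref{CorGauss} carry over
with $|\theta_m|$ in place of $\pi_{1,m}$. This gives Theorem 7 of
\citet{Chen25}, subject to the same two corrections. That theorem does not list
a moment condition, but its class requires $\E|X|<\infty$ and its proof uses
$\E X^2<\infty$.

\section{Discussion}\label{SecDisc}

The bounds on the means in \citet{Chen25} serve to control the empirical
processes between grid points and to truncate the observations. They disappear
here because $\E|\Delta(v)|^2$ does not depend on $\bmu$. This second moment is
also the only place where the joint law of the observations enters. Since
(\ref{moment}) holds for Cauchy noise, Theorem \ref{ThmMain} covers that family
for both nulls.

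We have not reproved the auxiliary concentration inequalities in Section B.3 of
\citet{Chen25}. Under their additional hypotheses they can give a smaller
failure probability than the $C\gamma_m^{-2}$ in (\ref{deviation}). The main
theorems assert only that this probability is $o(1)$, and for that a second
moment suffices.

\appendix

\section{Proofs related to Constructions I and II}\label{AppMain}

\subsection{Proof of Lemma \ref{LemKernel}}

By the fundamental theorem of calculus and the evenness of $r$, the inner
integral in $K_1^\dagger$ equals $2\sin(tyx)/\{y\,r(ty)\}$. Hence
\[
K_1^\dagger(t,x)=S(t,x):=\int_0^1\frac{\sin(tsx)}{\pi s\,r(ts)}\,ds .
\]
Integrating over $y$ first gives $K_1(t,x)=S(t,x-a)-S(t,x-b)$. Both identities
now follow from $L(t,x)=\frac12+S(t,x)+\frac12K_{1,0}(t,x;0)$, since $S$ is odd
and $K_{1,0}(t,x;0)$ is even in $x$.\qed

\subsection{Proof of Theorem \ref{ThmMain}}

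Since $|\sin y|\le|y|^\alpha$, condition (\ref{moment}) and Fubini's theorem
allow us to take expectations under the integral sign in (\ref{defL}).

\medskip\noindent\textbf{Part I: the random error.}
By Lemma \ref{LemKernel}, $e_m(t)$ is a sum of $k$ terms
\begin{equation}
\int_0^1\left[\pm\frac{\Im\{e^{-\iota tsc}\Delta(ts)\}}{\pi s}
+\omega(s)\Re\{e^{-\iota tsc}\Delta(ts)\}\right]\frac{ds}{r(ts)},\label{rep}
\end{equation}
one for each finite endpoint $c$ of $\Theta_0$. The sign is $+$ at a right
endpoint and $-$ at a left endpoint. On $(0,1]$ we have
$\omega(s)\le\wsup/s$, and the substitution $v=ts$ turns $ds/s$ into $dv/v$.
Together with $e_m(0)=0$, this gives
\[
\sup_{0\le t\le\tau}|e_m(t)|\le k(\pi^{-1}+\wsup)\,J(\tau).
\]
The variables $e^{\iota vz_j}$ are uncorrelated and have modulus $1$, and their
means have modulus $r(v)$. Therefore
\begin{equation}
\Vert\Delta(v)\Vert_2=\sqrt{\{1-r^2(v)\}/m}.\label{varDelta}
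\end{equation}
Minkowski's integral inequality yields $\Vert J(\tau)\Vert_2\le A(\tau)/\sqrt m$,
which proves (\ref{maximal}).

\medskip\noindent\textbf{Part II: the bias.}
From $\E e^{\iota v(\mu\pm X)}=e^{\iota v\mu}r(v)$ we get
$\E L(t,\mu\pm X)=\ell(t\mu)$, where
\[
\ell(x)=\frac12+\int_0^1\left\{\frac{\sin(sx)}{\pi s}+\omega(s)\cos(sx)\right\}ds .
\]
Let $H=1_{[0,\infty)}$. Then $\ell(0)=1=H(0)$. For $x\ne0$, Dirichlet's integral
$\int_0^\infty s^{-1}\sin(sx)\,ds=\frac\pi2\operatorname{sgn}x$ gives
\begin{equation}
\ell(x)-H(x)=-\frac1\pi\int_1^\infty\frac{\sin(sx)}s\,ds
+\frac12\int_{-1}^1\omega(s)\cos(sx)\,ds .\label{tail}
\end{equation}
If $f$ has bounded variation and vanishes at $\pm\infty$, integration by parts
shows that
\begin{equation}
\left|\int_{\R}f(s)e^{\iota sx}\,ds\right|\le\frac{\TV{f}}{|x|}.\label{parts}
\end{equation}
Apply this to $\omega$ and to $s^{-1}1_{[1,\infty)}(s)$, whose variation is $2$.
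The result is $|\ell(x)-H(x)|\le(2/\pi+\TV{\omega}/2)/|x|$.

The indicator of $\mu_j\notin\Theta_0$ is $H(\mu_j)$ for the one-sided null and
$H(\mu_j-b)+H(a-\mu_j)$ for the bounded null. Each argument of $H$ here is
either $0$ or at least $u_m$ in modulus, and $H(\tau x)=H(x)$. Lemma
\ref{LemKernel} and averaging over $j$ now give (\ref{bias}).

By (\ref{maximal}) and (\ref{bias}), condition (\ref{class}) implies
$\sup_{\bmu\in\Omega_m}\Vert\hat\varphi_m(\tau_m,\bz)/\pi_{1,m}-1\Vert_2\to0$.
Markov's inequality gives uniform consistency.\qed

\subsection{Proofs of Theorems \ref{ThmBounded} and \ref{ThmOneSided}}

\textbf{Part I: the variances.}
For the bounded null, add the two terms (\ref{rep}) and use
$|e^{-\iota tsb}-e^{-\iota tsa}|\le(b-a)ts$. This gives
\[
|e_m(t)|\le\left\{\frac{(b-a)t}\pi+2\wsup\right\}
\int_0^1\frac{|\Delta(ts)|}{r(ts)}\,ds .
\]
By (\ref{varDelta}) and Minkowski's inequality,
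\begin{equation}
\left\Vert\int_0^1\frac{|\Delta(ts)|}{r(ts)}\,ds\right\Vert_2
\le\frac{g(t)}{2\sqrt m},\label{avg}
\end{equation}
and (\ref{varI}) follows.

For the one-sided null, $1-r^2(v)\le2\E(1-\cos vX)\le\sigma^2v^2$, so
$\Vert\Delta(ts)\Vert_2\le\sigma ts/\sqrt m$. Use this for the first summand in
(\ref{rep}) and (\ref{avg}) for the second. Then
\[
\sqrt m\,\Vert e_m(t)\Vert_2\le\sigma t\,\check r(t)/\pi+\wsup\,g(t)/2,
\]
and $(x+y)^2\le2x^2+2y^2$ gives (\ref{varII}).

\medskip\noindent\textbf{Part II: deviation and consistency.}
It suffices to show, for each null and its $B_m$, that
\begin{equation}
\lambda_mA(\tau_m)\le CB_m .\label{compare}
\end{equation}
Indeed, this says $A(\tau_m)/\sqrt m\le CB_m/\gamma_m$, so (\ref{deviation})
follows from (\ref{maximal}) and Markov's inequality. Further, as
$\tau_m\to\infty$, condition (\ref{classI}) or (\ref{classII}) gives
$B_m\sup_{\Omega_m}\pi_{1,m}^{-1}\to0$. With (\ref{sep}), this yields
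(\ref{class}).

Note that $g\ge2$ and $\wsup\ge1/2$, so
$\wsup\Upsilon(\lambda,\tau)\ge\lambda$. For the bounded null, (\ref{compare})
then follows from
\begin{equation}
A(\tau)\le A(1)+\int_0^\tau\frac{dv}{r(v)}=A(1)+\frac{\tau g(\tau)}2 .\label{Ag}
\end{equation}
For the one-sided null, the Riemann--Lebesgue lemma provides $v_0>0$ with
$r\le1/2$ on $[v_0,\infty)$. On that interval $1/r\le2(1/r-1)$. Therefore
\[
A(\tau)\le A(v_0)+2\int_0^1\left\{\frac1{r(\tau y)}-1\right\}\frac{dy}y
\le A(v_0)+\frac{2\pi}{\lambda}\Upsilon_1(\lambda,\tau),
\]
where the last step uses
$1/r(\tau y)-1=\int_0^1\frac d{ds}\{1/r(\tau ys)\}\,ds$. This proves
(\ref{compare}).\qed

\subsection{Proof of Corollary \ref{CorGauss}}

Since $s^2\le s$ on $[0,1]$,
\[
g(\tau_m)\le2\int_0^1e^{\sigma^2\tau_m^2s/2}\,ds
\le\frac{4m^{\gamma\sigma^2}}{\sigma^2\tau_m^2}
\le\frac{4\sqrt m}{\sigma^2\tau_m^2}.
\]
Since $1-r^2(v)\le\sigma^2v^2$, we get
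$A(\tau_m)\le\sigma\tau_mg(\tau_m)/2\le2\sqrt m/(\sigma\tau_m)$. Now apply
Theorem \ref{ThmMain}.\qed

\section{Proof related to the extension}\label{AppExt}

We prove Theorem \ref{ThmExt}. The definition of $K_\phi$ gives
\[
|\hat\theta_m(t)-\E\hat\theta_m(t)|\le\Vert\phi\Vert_\infty
\left\{\frac{b-a}\pi\,t\,I(t)+2|\epsilon|\wsup I(t)\right\},\qquad
I(t)=\int_0^1\frac{|\Delta(ts)|}{r(ts)}\,ds .
\]
So the variance bound follows from (\ref{avg}). For $t\le\tau$ we have
$tI(t)\le\tau I(\tau)$ and $I(t)\le J(\tau)$. Hence (\ref{maxExt}) follows from
(\ref{avg}), the bound $\Vert J(\tau)\Vert_2\le A(\tau)/\sqrt m$ and (\ref{Ag}).

For the bias, fix $\mu=\mu_j$. The first term of $K_\phi(t,z_j)$ has mean
\[
D=\frac1\pi\int_a^b\frac{\phi(y)}{\mu-y}\sin\{t(\mu-y)\}\,dy .
\]
If $\mu\notin[a,b]$, then $1/(\mu-y)$ is monotone on $[a,b]$ and at most $1/u_m$
in modulus. So $\phi(y)/(\mu-y)$ has variation at most $C/u_m$, and
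(\ref{parts}) gives $|D|\le C/(tu_m)$. If $\mu\in[a,b]$, then
\[
D=\frac{\phi(\mu)}\pi\left(\int_0^{t(\mu-a)}+\int_0^{t(b-\mu)}\right)
\frac{\sin v}v\,dv+\frac1\pi\int_{\R}W_\mu(y)\sin\{t(\mu-y)\}\,dy .
\]
By (\ref{parts}) and (\ref{C3}), the last term is at most $C/t$ in modulus. Each
of the two sine integrals either has upper limit $0$ or is within $2/(tu_m)$ of
$\pi/2$. Thus $D$ is within $Ct^{-1}(1+u_m^{-1})$ of $\phi(\mu)$ when
$a<\mu<b$, and of $\phi(\mu)/2$ when $\mu\in\{a,b\}$.

Finally, $\E K_{1,0}(t,z_j;c)=\int\omega(s)\cos\{ts(\mu-c)\}\,ds$. This equals
$1$ if $\mu=c$, and otherwise is at most $C/(tu_m)$ in modulus by (\ref{parts}).
Adding the terms and averaging over $j$ completes the proof.\qed

\section{Two corrections to the printed statements}\label{AppCorrections}

\subsection{The position of the supremum over the means}

In \citet{Chen25} the supremum over $\bmu$ is written inside the probability,
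and the proofs represent the data as $z_j=\mu_j+X_j$ with i.i.d.\ $X_j$. The
next example shows that one sequence $X_j$ cannot serve all $\bmu$ at once.

\begin{example}
Let $X$ have density $e^{-|x|}/2$, so that $r(v)=1/(1+v^2)$. Let $\Theta_0$ be
$(-1,0)$ or $(-\infty,0)$, and take $\Omega_m=\{0,1\}^m$ and
$\tau_m=\gamma_m=\ln m$. Then $\pi_{1,m}=1$ and $u_m\ge1$. All conditions of the
general classes of \citet{Chen25} hold, with $\vartheta=1$, $\vartheta_1=1/4$,
$\rho_m=\tilde\rho_m=1$ and $\kappa=\ln^2m$ in the notation there. The deviation
thresholds there tend to $0$.

Put $D_m(x)=K(\tau_m,x)-K(\tau_m,x+1)$. With common noise,
\[
\max_{\bmu\in\Omega_m}\hat\varphi_m(\tau_m,\bz)
-\min_{\bmu\in\Omega_m}\hat\varphi_m(\tau_m,\bz)
=\frac1m\sum_{j=1}^m|D_m(X_j)| .
\]
Theorem \ref{ThmMain}, applied to a single observation, gives
$\E D_m(X-1/2)\to1$ and $\V|D_m(X)|\le\V D_m(X)\le CA^2(\tau_m)=o(m)$. The
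density of $X-1/2$ is at most $e^{1/2}$ times that of $X$, so
$\liminf\E|D_m(X)|\ge e^{-1/2}>1/2$. By Chebyshev's inequality, the displayed
range exceeds $1/2$ with probability tending to $1$. Hence
$\sup_{\bmu\in\Omega_m}|\hat\varphi_m(\tau_m,\bz)-1|$ does not tend to $0$ in
probability. Nor does $\sup_{\bmu\in\Omega_m}|e_m(\tau_m)|$, because the bias is
uniformly $o(1)$.
\end{example}

\subsection{The Gaussian class for a bounded null}

Let $X\sim\mathcal N(0,\sigma^2)$ and $\tau_m=\sqrt{2\gamma\ln m}$ with
$0<\gamma<1/(2\sigma^2)$. The last display in Theorem 3 of \citet{Chen25} limits
the growth of $m^{-1}\sum_j|\mu_j|$ and, in place of (\ref{sep}), asks only that
\begin{equation}
\pi_{1,m}^{-1}=O(\sqrt{\ln m})\quad\text{and}\quad u_m\ge\tau_m^{-1}\ln\ln m .
\label{printed}
\end{equation}
This is not sufficient.

\begin{example}
Take $\Theta_0=(-1,0)$, $\omega(s)=1-|s|$ and $x_m=2\pi\lceil\ln\ln m\rceil$.
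Let $\lceil m/\sqrt{\ln m}\rceil$ of the means equal $1$, and let the others
equal $-x_m/\tau_m$. The means are bounded, and (\ref{printed}) holds for large
$m$. Since $\int\omega(s)\cos(sx_m)\,ds=2(1-\cos x_m)/x_m^2=0$, equation
(\ref{tail}) and integration by parts give
\[
\ell(-x_m)=\frac1\pi\int_{x_m}^\infty\frac{\sin v}v\,dv
=\frac1{\pi x_m}+O(x_m^{-2}).
\]
The endpoint $-1$ and the means equal to $1$ contribute $O(1/\tau_m)$ to
$\varphi_m(\tau_m,\bmu)$. Also $\Vert e_m(\tau_m)\Vert_2=O(1/\tau_m)$, by the
proof of Corollary \ref{CorGauss}. Therefore
$\pi x_m\hat\varphi_m(\tau_m,\bz)\to1$ in probability. As
$x_m\pi_{1,m}\to0$, the ratio $\hat\varphi_m(\tau_m,\bz)/\pi_{1,m}$ tends to
infinity in probability.
\end{example}

The failure comes from the sharp frequency cutoff, and a Gaussian taper repairs
it. For large $m$, put $l=\ln\ln m$ and $\beta=l-\frac12\ln l$, and define
\[
\tilde L(t,x)=\frac12+\int_0^1\left\{\frac{\sin(tsx)}{\pi s}
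+\sqrt{\frac\beta{2\pi}}\cos(tsx)\right\}\frac{e^{-\beta s^2/2}}{r(ts)}\,ds .
\]

\begin{proposition}
For either null, replace $L$ by $\tilde L$ in the formulas of Lemma
\ref{LemKernel} and take $t=\tau_m$. The resulting estimator is uniformly
consistent on any $\Omega_m$ on which (\ref{printed}) holds uniformly.
\end{proposition}

\begin{proof}
Part I of the proof of Theorem \ref{ThmMain} bounds the $L^2$ norm of the random
error by $O(\sqrt\beta\,A(\tau_m)/\sqrt m)=O(m^{\gamma\sigma^2-1/2})$. As in
Part II, $\E\tilde L(t,\mu\pm X)=\tilde\ell(t\mu)$, where $\tilde\ell(x)$ is
given by the formula for $\tilde L(1,x)$ with $r$ replaced by $1$. Extending
that integral to $(0,\infty)$ changes it by $O(\beta^{-1/2}e^{-\beta/2})$,
uniformly in $x$, and produces
\[
\Phi(x/\sqrt\beta)+\tfrac12e^{-x^2/(2\beta)},
\]
where $\Phi$ is the standard normal distribution function. This equals $H(x)$ at
$x=0$, and is within $e^{-l^2/(2\beta)}$ of $H(x)$ for $|x|\ge l$. Since
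$l^2/\beta\ge2l-\beta=l+\frac12\ln l$, both errors are $O(l^{-1/4}e^{-l/2})$. As
$\tau_mu_m\ge l$, the bias is $o(1/\sqrt{\ln m})$. So is the random error, and
(\ref{printed}) finishes the proof.
\end{proof}

\end{document}
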